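# A Sharp Limit on Cross-Sectional HIV Incidence Estimation When Prior Test Dates Are Recalled with Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior HIV test results can greatly improve the precision of incidence estimates based on a recency assay. We ask how much of this gain survives when test dates are reported with error and incidence is assumed constant only over the recency window $T^*$. We take the assay to be calibrated, testing to be independent of infection, and the error distribution to be known. Under regularity and tail conditions, we find the exact local asymptotic minimax variance when the error scale $\gamma$ tends to zero with the sample size $N$. Recall error shortens the usable window by an amount given by a logarithmic integral of its characteristic function. For normal errors the loss is $(2/\pi)\gamma\sqrt{\log N}$, whereas a cut-off on the reported date loses $\gamma\sqrt{\log N}$. With a zero false recent rate, normal errors of any fixed size remove the whole asymptotic gain, so the standard estimator that ignores prior tests is minimax. Small Laplace errors, despite their heavier tails, remove almost none of it.

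## 1 Introduction

A recent infection testing algorithm (RITA) allows HIV incidence to be estimated from a single survey (Kaplan and Brookmeyer, 1999). The standard estimator of Kassanjee et al. (2012) requires a steady epidemic over a window of length $T^*$, usually two years (Gao and Bannick, 2022). Few participants test recent, so its variance is large.

Bannick et al. (2023) proposed an enhanced estimator that also counts HIV-positive participants who tested negative less than $T^*$ ago. In their simulations it often reduces mean squared error by more than half. Two of their sensitivity analyses motivate our work. When incidence varies before the window, they control the bias by discarding tests older than $T^*$. When normal error is added to the test dates, they find little bias and only a slight loss of precision. In a survey, both problems may occur together. It is then no longer possible to tell which tests are older than $T^*$, and a misdated old test carries information about past incidence into the estimate.

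Testing histories have also been used to estimate incidence directly (Fellows et al., 2020), to adjust assay characteristics for diagnosis (Fellows et al., 2022), and to study exclusion criteria in trials (Pan et al., 2024). These papers evaluate particular procedures. To our knowledge, no bound on all estimators is available when dates are misreported.

In this paper, we derive such a bound and construct estimators that approach it. We assume that testing is independent of infection and that test results are reported correctly. The date error has a known distribution in a class containing the normal, logistic and Laplace laws. When the error scale tends to zero, and test dates and infection durations have at least exponential tails, the optimal variance is that of an exactly dated survey with a shorter window. We compute the lost time exactly. The result is first stated for a known test-recent function and a known distribution of test dates. For normal errors and a zero false recent rate, we also solve the problem with both unknown. For a zero false recent rate and errors of small fixed size, the gain from prior tests survives if and only if the error satisfies the Paley–Wiener condition.

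Our tools are classical. The logarithmic integral and the associated outer function come from Paley and Wiener (1934), and the formula for the lost time is an instance of Bode's (1945) relation between the gain and delay of a filter. Dokuchaev (2010) uses causal filters to predict signals with rapidly decaying spectra, an idea related to our lower bound. Our estimator chooses weights by trading variance against worst-case bias, as in Donoho (1994) and, for a mismeasured variable, Eckles et al. (2020). We analyze the weights by a duality argument familiar from control theory (Glowinski and Lions, 1994).

## 2 Methodology

We follow the notation of Bannick et al. (2023). The survey contains $N$ independent individuals, each with HIV status $D\sim\mathrm{Bernoulli}(p)$. An HIV-positive individual has an unobserved infection duration $U$, with density $f$ and distribution function $F$. The RITA result $R$ satisfies $\Pr(R=1\mid U=u)=\phi(u)$, and $\Omega=\int_0^{T^*}\phi$ is the mean duration of recent infection (MDRI).

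A prior test is available when $Q=1$, which has probability $q\in(0,1]$. It was taken $T$ time units ago, where $T$ has density $g$, and its result is $\Delta=I(T\le U)$. The reported date is
$$X=\max(0,\,T+\gamma Z),$$
where $\gamma=\gamma_N>0$ may depend on $N$. We observe $(D,DR,DQ,DQX,DQ\Delta)$. For normal $Z$, this is the recall model in Section 3.2.3 of Bannick et al. (2023), reading their "min" as "max".

**Assumption 1 (Constant False Recent Rate).** $\phi(u)=\beta$ for $u\ge T^*$, and $\Omega>\beta T^*$.

**Assumption 2 (Uniform Infection Times Within the Window).** $f$ equals a constant $\theta$ on $[0,T^*]$. Incidence is $\lambda=\theta p/(1-p)$.

**Assumption 3 (Independent Testing and Recall).** Given $D=1$, the variables $(U,R)$, $Q$, $T$ and $Z$ are independent.

**Assumption 4 (Error Distribution).** The law of $\gamma Z$ is known. $Z$ is symmetric and infinitely divisible, has variance one, and satisfies $M:=Ee^{aZ}<\infty$ for some $a>0$.

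Assumption 2 is the one needed by the standard estimator. It leaves $f$ unrestricted beyond $T^*$. We measure precision near a reference population $(p_0,f_0,q_0,g_0,\phi_0)$ with $0<p_0<1$.

**Assumption 5 (Regularity of the Reference Population).** There are constants $c,k,\rho>0$ for which the following hold.

- $f_0(t)\ge ce^{-\rho t/3}$ and $g_0(t)\ge ce^{-\rho t/3}$ for all $t>0$.
- On $(0,\infty)$, $g_0$ is bounded, has a bounded continuous derivative, and has a finite fourth moment.
- On $(0,T^*)$, $\phi_0$ is continuous with values in $(0,1)$, and $\phi_0(u)\{1-\phi_0(u)\}\ge cu^k$ for small $u$.

The conditions on $g_0$ cover exponential test dates, which arise from the Poisson testing model of Pan et al. (2024).

**Definition 1 (Local Minimax Risk).** For small $\delta>0$, let
$$\mathcal R_N(\delta)=\inf_{\hat\lambda}\ \sup\ N\,E(\hat\lambda-\lambda)^2 .$$
The infimum is over all estimators. The supremum is over populations satisfying Assumptions 1–4 with $|p-p_0|\le\delta$, $\sup|f/f_0-1|\le\delta$ and $(q,g,\phi)=(q_0,g_0,\phi_0)$.

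When $\beta=0$, define $\mathcal R^\flat_N(\delta)$ in the same way, but also allow $|q-q_0|\le\delta$, $\sup|g/g_0-1|\le\delta$ and $\sup|\phi-\phi_0|\le\delta$, keeping $\Omega$ and $\beta$ fixed.

Thus $\mathcal R_N$ describes an analyst who knows the testing distribution and the whole function $\phi$. The risk $\mathcal R_N^\flat$ describes an analyst who knows only $\Omega$, $\beta=0$ and the error distribution. From now on, we drop the subscript 0 where no confusion can arise.

### 2.1 Precision with exactly dated tests

Let $H(t)=\int_0^t(\phi-\beta)$, $H_*=H(T^*)$ and $\beta_j=\beta^j(1-\beta)^{1-j}$. Given $T=t$, the probability that $(R,\Delta)$ equals $y=(j,d)$ is
$$\pi_y(t)=d\beta_j+\theta e_y(t)+F(t)v_y, \tag{1}$$
where
$$e_y(t)=(2j-1)\big[(1-d)H(t)+d\{H_*-H(t)\}\big],\qquad v_y=(1-2d)\beta_j .$$
For example, $\pi_{10}(t)=\int_0^t\phi f=\beta F(t)+\theta H(t)$.

If $F(t)$ changes with $\theta$ at rate $z$, the Fisher information for $\theta$ in these four cells is
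$$J(t,z)=\sum_y\frac{\{e_y(t)+zv_y\}^2}{\pi_y(t)},$$
with $0/0=0$. Inside the window, $F(t)=\theta t$ forces $z=t$. Outside it, $z$ is a nuisance direction. The RITA alone has information $J_0=H_*^2/\{P(1-P)\}$, where $P=\beta+\theta H_*$.

For $0\le s\le T^*$, define
$$\mathcal I(s)=(1-q)J_0+q\int_0^sJ(t,t)g(t)\,dt+q\int_s^\infty\min_zJ(t,z)\,g(t)\,dt,$$
$$V(s)=\lambda^2\left\{\frac1{p\theta^2\,\mathcal I(s)}+\frac1{p(1-p)}\right\}. \tag{2}$$
This is the variance expression obtained when dates are exact but the relation $F(t)=\theta t$ is used only for $t<s$. The value $V(T^*)$ represents the full gain from prior tests.

Merging the cells over $d$ shows that $J\ge J_0$. Both $J(t,t)$, for $t\le T^*$, and $\min_zJ(t,z)$ are at most $T^*/\{\theta(1-\theta T^*)\}$. This last quantity is the information in $U$ itself in the submodel that rescales $f$ on each side of $T^*$. Hence $0<\mathcal I(s)<\infty$.

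When $\beta=0$, direct calculation gives $\min_zJ(t,z)=J_0$ and
$$\mathcal I(s)=E\left\{\frac{\Omega_s}{\theta(1-\theta\Omega_s)}\right\},\qquad \Omega_s=\Omega+Q\,I(T\le s)\int_0^T(1-\phi). \tag{3}$$
Here $E\Omega_{T^*}$ is the MDRI of the enhanced algorithm of Bannick et al. (2023). In this case $V$ is strictly decreasing, and
$$V(0)=\lambda^2\left\{\frac1{p\theta\Omega}+\frac1{1-p}\right\}$$
is the asymptotic variance of the standard estimator.

For the risk $\mathcal R_N^\flat$, let $Y=(R,1-\Delta)^\top$. Given $T=t<T^*$, it has mean $\theta m(t)$, where $m(t)=(\Omega,t)^\top$, and a nonsingular covariance matrix $\Sigma(t)$. Define $\mathcal I^\flat(s)$ and $V^\flat(s)$ by replacing $J(t,t)$ with
$$J^\flat(t)=m(t)^\top\Sigma(t)^{-1}m(t)=J_0+\frac{\{t-H(t)\}^2}{(1-\theta\Omega)^2\,\sigma^2(t)},$$
where $\sigma^2(t)$ is the residual variance from regressing $1-\Delta$ on $R$. Then $V^\flat$ is also strictly decreasing, and $V^\flat(0)=V(0)$.

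### 2.2 The cost of recall error

Let $\psi(\omega)=Ee^{i\omega Z}$, which is positive under Assumption 4, and let $\Lambda=-\log\psi$.

**Definition 2 (Lost Time).** The lost time at sample size $N$ is
$$\ell_N=\frac{\gamma_N}{\pi}\int_{-\infty}^{\infty}\frac{\min\{\Lambda(\omega),\ \tfrac12\log N\}}{\omega^2}\,d\omega .$$

**Table 1.** Lost time for three error distributions with standard deviation $\gamma$.

| Error | $\Lambda(\omega)$ | $\ell_N$ |
|---|---|---|
| Normal | $\omega^2/2$ | $=(2/\pi)\,\gamma\sqrt{\log N}$ |
| Logistic | $\log\{\sinh(\sqrt3\omega)/(\sqrt3\omega)\}$ | $\sim(2\sqrt3/\pi)\,\gamma\log\log N$ |
| Laplace | $\log(1+\omega^2/2)$ | $\le\sqrt2\,\gamma$ |

In the next two theorems, Assumptions 1–5 hold, $\ell_N\to\ell\in[0,\infty]$, and
$$s=\max(T^*-\ell,\,0).$$

**Theorem 1 (Lower Bound).** *Suppose that $\gamma_N\le a/\rho$ for large $N$, and that either $\gamma_N\to0$ or $\ell=\infty$. Then, for every small $\delta>0$,*
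$$\liminf_{N\to\infty}\mathcal R_N(\delta)\ge V(s).$$
*If $\beta=0$, then also $\liminf_N\mathcal R^\flat_N(\delta)\ge V^\flat(s)$.*

For normal errors $a$ is arbitrary, so the first condition only requires $\gamma_N$ to be bounded.

**Theorem 2 (Sharpness).** *Suppose that $\gamma_N\to0$.*

*(a) $\lim_{\delta\downarrow0}\limsup_N\mathcal R_N(\delta)=V(s)$.*

*(b) If $Z$ is normal and $\beta=0$, then $\lim_{\delta\downarrow0}\limsup_N\mathcal R^\flat_N(\delta)=V^\flat(s)$.*

The proofs are in Appendices B and C. The lower bound rests on a small oscillation in the density of infections older than $T^*$. Once the dates are blurred, this oscillation imitates a change of order $N^{-1/2}$ in $F$ on $(s,T^*)$. The relation $F(t)=\theta t$ therefore carries no information on that interval.

Since $V$ and $V^\flat$ are strictly decreasing when $\beta=0$, the two theorems give an exact threshold.

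**Corollary 1 (Normal Errors).** *Under Assumptions 1–5, let $Z$ be normal, $\beta=0$ and $\gamma_N\sqrt{\log N}\to\kappa<\infty$. For either risk, the limit in Theorem 2 is smaller than the variance of the standard estimator if and only if $\kappa<\pi T^*/2$.*

Errors of fixed size are governed by the Paley–Wiener integral $\mathcal L=\int\Lambda(\omega)\omega^{-2}d\omega$.

**Corollary 2 (Errors of Fixed Size).** *Under Assumptions 1–5, let $\beta=0$, let $\gamma$ be fixed, and write $\mathcal V_\gamma=\lim_{\delta\downarrow0}\limsup_N\mathcal R_N(\delta)$.*

*(a) If $\mathcal L=\infty$, then $\mathcal V_\gamma=V(0)$ for every $\gamma\in(0,a/\rho]$, and the standard estimator, truncated to a bounded range, attains this value.*

*(b) If $\mathcal L<\infty$, then $\limsup_{\gamma\downarrow0}\mathcal V_\gamma\le V(T^*)<V(0)$.*

Normal and logistic errors fall under (a), and Laplace errors under (b). This division differs from the one between ordinary smooth and supersmooth errors in deconvolution (Fan, 1991). A symmetric tempered stable error with $\Lambda(\omega)\asymp|\omega|^{1/2}$ at infinity is supersmooth, but falls under (b).

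For fixed normal errors, the tail conditions can be removed. The next result covers, for example, dates uniform on $[0,4]$ with $T^*=2$, as in the simulations of Bannick et al. (2023).

**Proposition 1 (Bounded Test Dates).** *Under Assumptions 1–4, let $Z$ be normal, $\beta=0$ and $\gamma>0$ fixed. Let $g_0$ be bounded with bounded support. Suppose that, on some open interval $\mathcal J\subset(T^*,\infty)$, $g_0$ is continuously differentiable and $f_0,g_0$ are bounded away from zero. Then $\mathcal V_\gamma=V(0)$.*

Here the neighborhood in Definition 1 is read as $|f-f_0|\le\delta f_0$.

**Remark 1.** Smoothness of past incidence does not avoid Theorem 1. If $g_0$ is exponential, the densities used in its proof differ from $f_0$ by smooth functions, each of whose derivatives tends to zero uniformly; see (A3) below.

### 2.3 An estimator that approaches the bound

Suppose that an estimator gives weight $A(X)$ to a negative prior test, where $A=0$ on $(-\infty,0]$. Write $KA(t)=EA(t+\gamma Z)$. Then
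$$E\{A(X)(1-\Delta)\}=\theta\int_0^{T^*}t\,KA(t)\,g(t)\,dt+\int_{T^*}^\infty KA(t)\,F(t)\,g(t)\,dt. \tag{4}$$
The last term depends on past incidence, and we want it to be $o(N^{-1/2})$. Given a weight $w$ that we would use with exact dates, we take $A_N\in L^2(0,\infty)$ to minimize
$$\int_0^\infty(A-w)^2+N\int_{T^*}^\infty(KA)^2 . \tag{5}$$
This is a ridge regression that does not involve the survey data. Lemma 3 shows that its minimum tends to zero when $\gamma_N\to0$ and $w$ has compact support in $(0,s)$. Appendix C combines these weights with the RITA results. The resulting estimators use working values for the reference population, which affect their variance but not their first-order bias.

**Remark 2.** A simpler rule accepts a negative test only if $0<X\le x_0$, for some $x_0<T^*$. Let the errors be normal with $\gamma_N\sqrt{\log N}\to\kappa\in(0,\infty)$. As $f$ varies near $f_0$, the last term in (4) ranges over an interval of length
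$$N^{-(T^*-x_0)^2/(2\kappa^2)+o(1)}.$$
The upper estimate is the normal tail bound, and the lower estimate follows by perturbing $F$ just beyond $T^*$. This bias is negligible only if $x_0\le T^*-\kappa$. The weights in (5), which may be negative, reduce the lost time from $\kappa$ to $2\kappa/\pi$. By Theorem 1, no further reduction is possible.

## 3 Numerical Illustration

Take $T^*=24$ months, $N=5000$, $q=1$, $\beta=0$ and normal errors. Let $T$ be exponential with mean one year, and let $\phi(u)=e^{-u/\mu}$ inside the window, with $\mu=98$ days. With time in years, the effective MDRI in (3) is
$$E\Omega_s=\Omega+1-(1+s)e^{-s}-\mu(1-e^{-s})+\frac{\mu^2}{1+\mu}\big\{1-e^{-s(1+\mu)/\mu}\big\}.$$
Table 2 evaluates it at the optimal window and at the window allowed by Remark 2. These values substitute a finite $N$ into first-order formulas. They indicate the scale of the effect and are not finite-sample risks.

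**Table 2.** Usable window and effective MDRI. The RITA alone has an MDRI of 98 days.

| $\gamma$ (months) | Optimal window (months) | MDRI (days) | Cut-off window (months) | MDRI (days) |
|---|---|---|---|---|
| 0 | 24.0 | 251 | 24.0 | 251 |
| 1 | 22.1 | 237 | 21.1 | 229 |
| 3 | 18.4 | 208 | 15.2 | 181 |
| 6 | 12.9 | 160 | 6.5 | 114 |
| 9 | 7.3 | 118 | 0 | 98 |

## 4 Discussion

With exact dates, prior tests improve precision without any assumption on the epidemic beyond that of the standard estimator. We have shown that recall error can shrink or remove this gain, even when the error has mean zero, its distribution is known, and every test result is reported truthfully. This adds support to the recommendation of Bannick et al. (2023) to rely on recorded tests.

Our bounds are asymptotic, and they concern the worst case over past incidence. They do not apply if incidence is assumed constant back to the oldest test, so they do not conflict with simulations run under that assumption. At realistic sample sizes, a particular slow trend may cause little bias. The lower bounds remain valid if the assay or the error distribution must be estimated from independent data, but the upper bounds do not include that cost.

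Some cases remain open. Assumption 5 requires unbounded supports, and we have not determined the lost time when supports are bounded and $\gamma_N\to0$. With $g$ and $\phi$ unknown, we have proved sharpness only for normal errors and $\beta=0$.

## Appendix A: Three Analytic Lemmas

We write $\hat b(\zeta)=\int b(t)e^{i\zeta t}dt$, and $\|\cdot\|$ is the $L^2$ norm. Constants $c,C$ do not depend on $N$ and may change between lines.

We use the Paley–Wiener theorem for a half-line: a function analytic in the upper half-plane is the transform of an element of $L^2(0,\infty)$ if and only if its $L^2$ norms on horizontal lines are bounded (Rudin, 1987, Chapter 19).

By the Lévy–Khintchine formula and its extension to a strip (Sato, 1999, Theorem 25.17),
$$\psi(\zeta)=\exp\Big\{-\sigma_Z^2\zeta^2/2-\int(1-\cos\zeta x)\,\nu(dx)\Big\},\qquad|\operatorname{Im}\zeta|\le a,$$
where $\sigma_Z^2+\int x^2\nu(dx)=1$. It follows that
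$$0\le\Lambda(\omega)\le\omega^2/2,\qquad\Lambda(\omega+\omega')+\Lambda(\omega-\omega')\le2\Lambda(\omega)+2\Lambda(\omega'), \tag{A1}$$
$$|\psi(\omega+i\eta)|\le Me^{-\Lambda(\omega)}\qquad(|\eta|\le a). \tag{A2}$$
The second part of (A1) uses $(1-\cos\omega x)(1-\cos\omega'x)\ge0$. For (A2), use
$$\cos\omega x\cosh\eta x-1\le(\cos\omega x-1)+(\cosh\eta x-1).$$

### A.1 The outer function

**Lemma 1.** *Let $L>0$ and $0<\alpha\le1$. Put $\Gamma(\omega)=\alpha\min\{\Lambda(\gamma\omega),L\}$ and $l=\pi^{-1}\int\Gamma(\omega)\omega^{-2}d\omega$. There is a function $G$, analytic in the upper half-plane, with $G(-\bar\zeta)=\overline{G(\zeta)}$, such that:*

*(i) $1\le|G|\le e^L$, and $|G(\omega+i\eta)|\to e^{\Gamma(\omega)}$ as $\eta\downarrow0$;*

*(ii) $|G(\omega+i\eta)|\le\exp\{\Lambda(\gamma\omega)+\eta l\}$;*

*(iii) $e^{il\zeta}G(\zeta)=\exp\{O(\alpha\gamma^2)\}$, with a constant depending only on $\zeta$.*

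*Proof.* Define
$$\log G(\zeta)=\frac{\zeta}{\pi i}\int\frac{\Gamma(x)}{x^2-\zeta^2}\,dx .$$
The symmetry is immediate. Since $\Gamma$ is even, partial fractions give
$$\log|G(\omega+i\eta)|=\int\frac{\Gamma(\omega+x)+\Gamma(\omega-x)}2\,\frac{\eta\,dx}{\pi(x^2+\eta^2)} .$$
This is the Poisson integral of a continuous function with values in $[0,L]$, which proves (i).

Next, $\Gamma(\omega+x)+\Gamma(\omega-x)\le2\Gamma(\omega)+2\Gamma(x)$. If either term on the right is truncated, the right side is at least $2\alpha L$. Otherwise the inequality follows from (A1). The Poisson integral is thus at most $\Gamma(\omega)+\eta l$, which proves (ii).

Finally,
$$\log G(\zeta)+il\zeta=\frac{\zeta^3}{\pi i}\int\frac{\Gamma(x)}{x^2}\,\frac{dx}{x^2-\zeta^2},$$
and $\Gamma(x)/x^2\le\alpha\gamma^2/2$. This proves (iii). $\square$

### A.2 Old perturbations imitate recent ones

**Lemma 2.** *Under the conditions of Theorem 1, let $b\in C_c^\infty(s,\infty)$ be real and supported in $[t_0,\infty)$, where $t_0>s$. For large $N$ there are smooth real functions $h_N$, vanishing on $(-\infty,T^*]$, such that*
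$$|h_N^{(n)}(t)|\le C_n\frac{\sqrt N}{\log N}\,e^{-\rho t},\qquad n=0,1,\dots \tag{A3}$$
*Moreover, for some $\varepsilon_N\to0$, the function $r_N(x)=E(h_N-b)(x-\gamma Z)$ satisfies*
$$|r_N(x)|\le\varepsilon_Ne^{-\rho x}\ \ (x\in\mathbb R),\qquad|r_N(x)|\le\varepsilon_Ne^{-a(t_0-x)/(2\gamma)}\ \ (x\le t_0). \tag{A4}$$

*Proof.* Let $L=\frac12\log N-\log\log N$, and let $\ell'_N$ be the lost time computed with $L$ in place of $\frac12\log N$. Then $(2L/\log N)\ell_N\le\ell_N'\le\ell_N$, so $\ell_N'\to\ell$.

Apply Lemma 1 with $\alpha=\min(1,T^*/\ell_N')$. We have $l\to T^*-s$ and $\alpha\gamma^2\to0$. The function $B_N(\zeta)=e^{il\zeta}G(\zeta)$ therefore tends to 1 pointwise, and
$$|B_N(\omega+i\eta)|\le\min\{e^{L-\eta l},\ e^{\Lambda(\gamma\omega)}\}. \tag{A5}$$

For $\eta\ge-\rho$, define
$$h_N(t)=\frac1{2\pi}\int_{\operatorname{Im}\zeta=\eta}\hat b(\zeta)\,B_N\{\zeta+i(\rho+1)\}\,e^{-i\zeta t}\,d\zeta .$$
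The transform $\hat b$ decays rapidly on horizontal strips, so the integral does not depend on $\eta$. It is real by the symmetry of $G$. Taking $\eta=-\rho$ gives (A3).

For $\eta\ge0$, integration by parts gives $|\hat b(\omega+i\eta)|\le Ce^{-\eta t_0}/(1+\omega^2)$. Hence $|h_N(t)|\le Ce^Le^{\eta(t-t_0-l)}$. Letting $\eta\to\infty$ shows that $h_N(t)=0$ for $t<t_0+l$. For large $N$, we have $t_0+l>T^*$.

On the strip $-\rho\le\operatorname{Im}\zeta\le a/\gamma$,
$$\hat r_N(\zeta)=\hat b(\zeta)\big[B_N\{\zeta+i(\rho+1)\}-1\big]\psi(\gamma\zeta).$$
By (A2) and (A5), $|\hat r_N|\le2M|\hat b|$ there. Inversion on the lower edge and dominated convergence give $|r_N(x)|\le o(1)e^{-\rho x}$, uniformly in $x$. Inversion on the upper edge gives $|r_N(x)|\le Ce^{-a(t_0-x)/\gamma}$.

For $x\le t_0$, we have $e^{-\rho x}\le e^{a(t_0-x)/\gamma}$. The geometric mean of the two bounds, with weights $1/4$ and $3/4$, now gives the second part of (A4). $\square$

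### A.3 Weights that cancel old tests

**Lemma 3.** *Let $w\in L^2(0,\infty)$ vanish beyond $s'>0$. Consider (5) with a number $t^*>0$ in place of $T^*$, and suppose that*
$$\varepsilon:=M\exp\{-a(t^*-\ell_N-s')/\gamma\}<1 .$$
*Then the minimum of (5) is at most $\|w\|^2\varepsilon^2/(1-\varepsilon^2)$.*

*Proof.* Regard $K$ as a contraction from $L^2(0,\infty)$ to $L^2(t^*,\infty)$. For $h\in L^2(t^*,\infty)$, the adjoint $K^*h$ is the restriction to $(0,\infty)$ of $r(x)=Eh(x-\gamma Z)$.

The minimizer is $A=(I+NK^*K)^{-1}w$. Put $h=NKA$, so that $w-A=K^*h$. The minimum equals
$$\mathcal E^2:=\|K^*h\|^2+\|h\|^2/N=\langle w,K^*h\rangle\le\|w\|\,r_-, \tag{A6}$$
where $r_-$ is the $L^2$ norm of $r$ on $(-\infty,s')$.

Apply Lemma 1 with $\alpha=1$ and $L=\frac12\log N$, so that $l=\ell_N$. Since $|1/G|\le1$, the Paley–Wiener theorem gives $h_1\in L^2(t^*,\infty)$ with $\hat h_1=\hat h/G$. On the real line, $|1/G|=\max\{\psi(\gamma\omega),N^{-1/2}\}$. By Plancherel's theorem,
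$$\|h_1\|^2\le\|r\|^2+\|h\|^2/N\le r_-^2+\mathcal E^2 .$$

Take $\eta=a/\gamma$. On the line $\operatorname{Im}\zeta=\eta$, we have $\hat r(\zeta)=\hat h_1(\zeta)G(\zeta)\psi(\gamma\zeta)$. Lemma 1(ii) and (A2) give $|\hat r|\le Me^{\eta\ell_N}|\hat h_1|$ on this line. Applying Plancherel's theorem again,
$$r_-\le e^{\eta s'}\|e^{-\eta x}r\|\le Me^{\eta(s'+\ell_N)}\|e^{-\eta x}h_1\|\le\varepsilon\|h_1\|.$$
Thus $r_-^2\le\mathcal E^2\varepsilon^2/(1-\varepsilon^2)$. Substitution in (A6) completes the proof. $\square$

## Appendix B: Proof of Theorem 1

### B.1 A nearly least favorable direction

For each cell with $v_y\ne0$, Assumption 5 gives
$$g(t)\pi_y(t)\ge c\min(t,1)^{k+1}e^{-2\rho t/3}. \tag{B1}$$
Indeed, $\pi_{j0}(t)\ge\theta\int_0^{\min(t,T^*)}\phi(1-\phi)$ and $\pi_{j1}(t)\ge\beta_j\Pr\{U>\max(t,T^*)\}$.

Fix a smooth function $z_0$ on $[0,\infty)$, with bounded support, such that $z_0(t)=t$ on $[0,T^*]$. Then $J\{t,z_0(t)\}$ is bounded. For large $t$, this holds because only the cells with $d=0$ contribute, and their probabilities are bounded below.

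Completing the square gives
$$J(t,z)=\min_{z'}J(t,z')+J_2(t)\{z-z^*(t)\}^2,\qquad J_2=\sum_yv_y^2/\pi_y,$$
where $J_2$ is positive and continuous on $(0,\infty)$. Hence $g(z^*-z_0)$ belongs to $L^2\{(s,\infty),(J_2/g)\,dt\}$. The set $C_c^\infty(s,\infty)$ is dense in this space. Given $\epsilon>0$, we can therefore choose $b\in C_c^\infty(s,\infty)$ so that $n_y=e_y+(z_0+b/g)v_y$ satisfies
$$(1-q)J_0+q\sum_y\int\frac{n_y^2}{\pi_y}\,g\le\mathcal I(s)+\epsilon. \tag{B2}$$

For $\mathcal R_N^\flat$, add the term $(2j-1)(1-2d)\chi(t)$ to $n_y(t)$, where $\chi\in C_c^\infty(0,s)$. At a fixed $t<s$, varying $\chi(t)$ produces every score $n_y/\pi_y$ that has mean zero and covariance $m(t)$ with $Y$. The smallest variance of such a score is $m^\top\Sigma^{-1}m=J^\flat(t)$. The same density argument then gives (B2) with $\mathcal I^\flat(s)$ in place of $\mathcal I(s)$.

For $\mathcal R_N$, set $\chi=0$. The rest of the proof covers both risks.

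### B.2 The submodel and its information

Take $h_N$ from Lemma 2, and let $z_N=z_0+h_N/g$. Fix numbers $\dot p$, $\dot\theta$ and $C_0>0$. For $|\xi|\le C_0/\sqrt N$, put
$$p_\xi=p+\xi\dot p,\qquad\theta_\xi=\theta+\xi\dot\theta,\qquad F_\xi=F+\xi\dot\theta z_N,\qquad\phi_\xi=\phi+\xi\dot\theta\chi'/\theta_\xi .$$
We have $z_N(t)=t$ on $[0,T^*]$ and $z_N(\infty)=0$. By (A3) and Assumption 5, $\sup|z_N'|/f=O(\sqrt N/\log N)$.

Thus, for large $N$, $f_\xi$ is a density satisfying Assumption 2, and $f_\xi/f\to1$ uniformly. The function $\phi_\xi$ has the same $\Omega$ and $\beta$ as $\phi$. It differs from $\phi$ by $O(N^{-1/2})$, and only on a compact set where $\phi$ is bounded away from 0 and 1. The submodel therefore lies in the required neighborhood for large $N$.

Given $D=1$, the density of the observed data is affine in $\xi$, and its ratio to the density at $\xi=0$ tends to 1 uniformly. The information for $\xi$ in one observation is consequently, uniformly in $\xi$,
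$$\{1+o(1)\}\left\{\frac{\dot p^2}{p(1-p)}+p\dot\theta^2\,\mathcal I_N\right\},$$
where, by (1),
$$\mathcal I_N=(1-q)J_0+q\sum_y\int\frac{\{\mathcal M(gn_y)+v_y\mathcal M(h_N-b)\}^2}{\mathcal M(g\pi_y)} .$$
Here $\mathcal M$ maps a signed density for $T$ to the corresponding density for $X$. The integral is with respect to Lebesgue measure on $(0,\infty)$ plus a unit mass at zero.

By the Cauchy–Schwarz inequality,
$$\int\frac{\{\mathcal M(gn_y)\}^2}{\mathcal M(g\pi_y)}\le\int\frac{n_y^2}{\pi_y}\,g .$$

We next show that the term involving $h_N-b$ is negligible. Choose $0<a_1<a_2$ with $\Pr(-a_2\le Z\le-a_1)>0$. Restricting to this event and using (B1), we obtain, for $v_y\ne0$,
$$\mathcal M(g\pi_y)(x)\ge c\min(x+\gamma,1)^{k+1}e^{-2\rho x/3}\quad(x>0),\qquad\mathcal M(g\pi_y)(0)\ge c\gamma^{k+2}.$$
The function $\mathcal M(h_N-b)$ equals $r_N(x)$ for $x>0$ and $\int_{-\infty}^0r_N$ at zero. Splitting the integral at $t_0/2$ and applying (A4) gives
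$$\int\frac{\{\mathcal M(h_N-b)\}^2}{\mathcal M(g\pi_y)}\le C\varepsilon_N^2\left\{\gamma^{-k-2}e^{-at_0/(2\gamma)}+\int_0^\infty e^{-4\rho x/3}dx\right\}\longrightarrow0 .$$
The triangle inequality and (B2) now yield $\limsup_N\mathcal I_N\le\mathcal I(s)+\epsilon$.

### B.3 The risk bound

We use the van Trees inequality (Gill and Levit, 1995). For a regular one-parameter model and an absolutely continuous prior density vanishing at its endpoints, it states that
$$E\{\hat\lambda-\lambda(\xi)\}^2\ge\frac{\{E\lambda'(\xi)\}^2}{N\,E\,i(\xi)+i_{\mathrm{prior}}}.$$
Here $i(\xi)$ is the information per observation, $i_{\mathrm{prior}}$ is the Fisher information of the prior, and the expectations include the prior.

Take the prior proportional to $\cos^2\{\pi\sqrt N\xi/(2C_0)\}$, for which $i_{\mathrm{prior}}=\pi^2N/C_0^2$. Since $\lambda(\xi)=\theta_\xi p_\xi/(1-p_\xi)$,
$$\liminf_N\mathcal R_N(\delta)\ge\frac{\{\dot p\,\theta/(1-p)^2+\dot\theta\,p/(1-p)\}^2}{\dot p^2/\{p(1-p)\}+p\dot\theta^2\{\mathcal I(s)+\epsilon\}+\pi^2/C_0^2}.$$
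Let $C_0\to\infty$ and $\epsilon\to0$, and maximize over $(\dot p,\dot\theta)$. The maximum is $V(s)$. Using $\mathcal I^\flat$ gives the bound for $\mathcal R_N^\flat$. $\square$

## Appendix C: Remaining Proofs

Expectations of functions of the testing data are conditional on $D=1$. We truncate each estimator to a fixed bounded interval containing all values of $\lambda$ in the neighborhood, and set it to zero if a denominator vanishes. When $s=0$, the weights $w$ and $A_N$ below are zero. In view of Theorem 1, only the upper bounds in Theorem 2 remain to be proved.

### C.1 Proof of Theorem 2(a)

*The score with exact dates.* At the reference population, define
$$S^*=(1-Q)\frac{H_*(R-P)}{P(1-P)}+Q\,\frac{e_y(T)+z(T)v_y}{\pi_y(T)},\qquad y=(R,\Delta),$$
where $z(t)=t$ for $t<s$ and $z(t)=z^*(t)$ otherwise. Then $E_0S^{*2}=\mathcal I(s)$. The coefficient of $Q$ has a unique expansion
$$w(T)(1-\Delta)+w_0(T)(R-\beta)(1-\Delta)+w_1(T)(R-\beta)\Delta+w_2(T). \tag{C1}$$
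Multiplying by $v_y$ and summing over the cells gives $w=\sum_yv_y(e_y+zv_y)/\pi_y$. This vanishes for $t\ge s$, because $z^*$ minimizes $J$.

We approximate the coefficients in two steps. First set all four to zero wherever any of them is large. Then approximate each in $L^2(g)$ by a continuous function with compact support in $(0,\infty)$, keeping the support of $w$ inside $(0,s)$. The resulting statistic $S$ can be made arbitrarily close to $S^*$ in mean square at the reference population. We keep the same names for its coefficients.

*The estimator.* Form $S_N$ from $S$ by replacing $T$ with $X$, and $w$ with the minimizer $A_N$ of (5). By Lemma 3,
$$\|A_N-w\|\to0,\qquad\|KA_N\|_{L^2(T^*,\infty)}=o(N^{-1/2}).$$
The density of $X$ on $(0,\infty)$ is at most $\sup g$, and $X\to T$ in probability. Therefore $E(S_N-S)^2\to0$, uniformly in $f$.

By (1) and (4), uniformly over all $f$ satisfying Assumption 2,
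$$ES_N=c_{0N}+c_{1N}\theta+o(N^{-1/2}),$$
with the known constants
$$c_{0N}=-(1-q)\theta_0J_0+qEw_2(X),$$
$$c_{1N}=(1-q)J_0+qE\big[T\,I(T\le T^*)A_N(X)+w_0(X)H(T)+w_1(X)\{H_*-H(T)\}\big].$$
Multiplying (C1) by $e_y+zv_y$ and summing over the cells gives $tw+w_0H+w_1(H_*-H)$. Hence $c_{1N}\to E_0(SS^*)$.

Put $W=(S_N-c_{0N})/c_{1N}$ and
$$\hat\lambda=\frac{\sum_iD_iW_i}{\sum_i(1-D_i)} .$$
Uniformly on the neighborhood,
$$EW=\theta+o(N^{-1/2}),\qquad\operatorname{Var}W\le(1+\delta)\frac{E_0S^2}{\{E_0(SS^*)\}^2}+o(1).$$

*The risk.* The variable $DW-\lambda(1-D)$ has mean $o(N^{-1/2})$. By Hoeffding's inequality, the proportion of HIV-negative individuals is within $N^{-1/4}$ of $1-p$ except with probability $o(N^{-1})$. Since the estimator is truncated, this exceptional event is negligible, and
$$NE(\hat\lambda-\lambda)^2\le\frac{p(\operatorname{Var}W+\theta^2)+(1-p)\lambda^2}{(1-p)^2}+o(1)=\lambda^2\left\{\frac{\operatorname{Var}W}{p\theta^2}+\frac1{p(1-p)}\right\}+o(1). \tag{C2}$$
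Letting $N\to\infty$, then $\delta\to0$, and finally $S\to S^*$ gives $V(s)$. $\square$

### C.2 Proof of Theorem 2(b)

With exact dates, consider the estimating function
$$S(\theta)=\{(1-Q)\bar w+Qw_0(T)\}(R-\theta\Omega)+Qw(T)(1-\Delta-\theta T),$$
where $\bar w=1/\{\theta_0(1-\theta_0\Omega)\}$. Let $S^*$ be its value at $\theta_0$ with weights $(w_0,w)^\top=\Sigma^{-1}m$ on $(0,s)$ and $(\bar w,0)^\top$ elsewhere. Then $E_0S^{*2}=\mathcal I^\flat(s)$. For any bounded weights with $w=0$ on $[s,\infty)$,
$$-E_0\,\partial_\theta S=E_0\{S(\theta_0)S^*\}.$$
As in C.1, we can choose continuous weights with compact support, that of $w$ lying in $(0,s)$, for which $E_0S(\theta_0)^2/(E_0\,\partial_\theta S)^2$ is arbitrarily close to $1/\mathcal I^\flat(s)$.

Let $\varrho$ be a smooth density supported in $[0,\epsilon]$. Choose $\epsilon$ so small that the support of $w$ lies in $(0,s-\epsilon)$. Apply Lemma 3 with $t^*=T^*-\epsilon$, and let $A_N$ be the convolution of the minimizer with $\varrho$.

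Then $A_N$ is smooth, vanishes on $(-\infty,0]$, and satisfies $\|KA_N\|_{L^2(T^*,\infty)}=o(N^{-1/2})$. By the Cauchy–Schwarz inequality, $A_N$ and $A_N'$ converge uniformly to $w*\varrho$ and its derivative.

We correct for the error in $T$ by the method of Stefanski (1989) and Nakamura (1990). Normal integration by parts gives
$$E\{XA_N(X)-\gamma^2A_N'(X)\mid T=t\}=t\,KA_N(t).$$
Truncation of $X$ at zero has no effect here, because $A_N$ and $A_N'$ vanish on $(-\infty,0]$. Define
$$S_N(\theta)=\{(1-Q)\bar w+Qw_0(X)\}(R-\theta\Omega)+Q\big[A_N(X)(1-\Delta-\theta X)+\theta\gamma^2A_N'(X)\big].$$
At the true $\theta$, uniformly on the larger neighborhood,
$$ES_N(\theta)=q\int_{T^*}^\infty KA_N(t)\{F(t)-\theta t\}g(t)\,dt=o(N^{-1/2}),$$
since $(1+t)g_0(t)$ is square integrable.

Let $\hat\theta$ solve the linear equation $\sum_iD_iS_{N,i}(\theta)=0$, and put
$$\hat\lambda=\hat\theta\,\frac{\sum_i D_i}{\sum_i(1-D_i)}.$$
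This is a smooth function of sample means of variables with uniformly bounded fourth moments. For small $\delta$, the limits of its denominators are bounded away from zero. Its first-order expansion is the sample mean of
$$\frac{DS_N(\theta)}{(1-p)(-E\,\partial_\theta S_N)}+\frac{\theta(D-p)}{(1-p)^2}.$$
The Taylor remainder, and the event that the sample means leave a fixed neighborhood of their expectations, contribute $o(N^{-1})$ to the mean squared error. The two displayed terms have covariance $o(1)$. Thus the final bound in (C2) holds with $\operatorname{Var}W$ replaced by $ES_N^2/(E\,\partial_\theta S_N)^2$.

As $N\to\infty$, this ratio converges uniformly to its exact-date value with weight $w*\varrho$. Let $\delta\to0$, then $\epsilon\to0$, and then let the weights approach their optimal values. The bound tends to $V^\flat(s)$. $\square$

### C.3 Proof of Corollary 2

(a) If $\mathcal L=\infty$, then $\ell_N\to\infty$ by monotone convergence, and Theorem 1 gives $\mathcal V_\gamma\ge V(0)$. The standard estimator corresponds to $W=R/\Omega$ in (C2), which gives the reverse inequality.

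(b) Suppose that $\mathcal V_{\gamma^{(n)}}>V(T^*)+\epsilon$ along a sequence $\gamma^{(n)}\to0$. Since the risk increases with $\delta$, there are increasing sample sizes $N_n$ with $\mathcal R_{N_n}(1/n)>V(T^*)+\epsilon$ at error scale $\gamma^{(n)}$.

Put $\gamma_N=\gamma^{(n)}$ for $N_n\le N<N_{n+1}$. Then $\gamma_N\to0$ and $\ell_N\le\gamma_N\mathcal L/\pi\to0$. But $\limsup_N\mathcal R_N(\delta)\ge V(T^*)+\epsilon$ for every $\delta$, which contradicts Theorem 2(a). $\square$

### C.4 Proof of Proposition 1

The upper bound is again (C2) with $W=R/\Omega$. For the lower bound, we may reveal the untruncated date $T+\gamma Z$, so that $\mathcal M$ is convolution with a normal density.

Let $z_0$ equal $\min(t,T^*)$ to the left of $\mathcal J$, decrease smoothly to zero within $\mathcal J$, and vanish thereafter. For $\beta=0$, the bounded function
$$z^*(t)=H(t)-\frac{\Omega\,\pi_{00}(t)}{1-\theta\Omega}$$
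satisfies $J\{t,z^*(t)\}=J_0$. Put $b=g(z^*-z_0)$, which is bounded with bounded support.

Fix $t_1\in\mathcal J$, and let $\varphi_1$ be the $N(t_1,\gamma^2)$ density. For the two cells with $v_y\ne0$, the function $g\pi_y$ is bounded below on an interval centered at $t_1$. Averaging the normal kernel over this interval, and using $\cosh\ge1$, gives $\mathcal M(g\pi_y)\ge c\varphi_1$.

The functions $\mathcal Mb$ and $\mathcal Mh$, for $h\in C_c^\infty(\mathcal J)$, belong to $L^2(1/\varphi_1)$. Suppose that $A\in L^2(\varphi_1)$ satisfies $\int A\,\mathcal Mh=0$ for all such $h$. The entire function $t\mapsto EA(t+\gamma Z)$ then vanishes on $\mathcal J$, and hence everywhere. Thus $\int A\,\mathcal Mb=0$.

It follows that $\mathcal Mb$ lies in the closure of $\{\mathcal Mh\}$ in $L^2(1/\varphi_1)$. We can therefore choose a fixed $h\in C_c^\infty(\mathcal J)$ for which $\int\{\mathcal M(h-b)\}^2/\mathcal M(g\pi_y)$ is arbitrarily small for both cells.

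Use $z_N=z_0+h/g$ and $\chi=0$ in the submodel of B.2. Since $|z_N'|\le Cf$, the submodel is admissible. The Cauchy–Schwarz and triangle inequalities bound its information by $J_0+\epsilon$, where $\epsilon>0$ is arbitrary. The argument of B.3 gives the lower bound $V(0)$. $\square$
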